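# Learned Event Tables for Memory-Efficient Experience Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Event tables improve experience replay by reserving buffer space for rare but important transitions, but someone must specify those transitions. Kompella et al. asked whether the events can be learned online, and observed that this seems to require knowing a good policy in advance. This paper shows that events can be learned under general function approximation. Suppose a stream of experience covers one good policy with coefficient $C$, and the best possible table covers all policies with coefficient $W$. For any finite realizable model class $\mathcal M$ and small $\varepsilon$, our one-pass algorithm reads $O(CL/\varepsilon^2)$ transitions and stores $O(WL/\varepsilon^2)$, where $L$ is logarithmic in $|\mathcal M|$. Up to constants, these are the sample bound for storing everything and the storage bound for the best table. The storage does not depend on $C$, which can be exponentially larger than $W$. We prove that the product of memory and stream length is optimal up to logarithms at constant accuracy and horizon. We also give a model-free algorithm whose storage is independent of $C$, and show that Bellman completeness alone does not allow this at the same stream length.

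## 1 Introduction

Off-policy reinforcement learning (RL) systems train on a buffer of past transitions (Lin, 1992). Consider an agent that reaches the last room of a maze once in a million episodes. A uniform buffer must hold millions of transitions to contain any experience from that room, even if a few hundred well-chosen ones would teach the whole task. The event tables of Kompella et al. (2023) address this problem. A designer names important events, and the transitions leading to them are stored and replayed separately.

Kompella et al. leave open how to learn helpful events online, and they identify a circularity: ideal events follow the optimal policy, which is the thing being learned. With rich observations there is a second difficulty. No observation repeats, so visit counts cannot tell a rare room from a new view of a common one.

This paper resolves the problem by aiming at the table that best covers *all* policies. We do not try to estimate this table or its density ratio to the stream. We only require the stored data to expose every error that the table would expose, on the part of the state space that the stream supplies. A thresholded ensemble-disagreement rule achieves this. The fitted model then extends the reliably known part of each trajectory by one step, and the process repeats.

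This paper makes four contributions. (1) We give a one-pass selection rule that matches rejection sampling toward a reference measure, up to constants, without knowing the stream distribution (Lemma 1). (2) We use it to build Learned Event Tables (LET), which attains the sample bound of a full buffer and the storage bound of the best table simultaneously (Theorem 1). (3) We give a model-free algorithm with polynomial storage independent of the stream's coverage coefficient (Theorem 2). (4) We prove lower bounds for all one-pass algorithms (Theorem 3). They show that Theorem 1 is nearly tight, and that the circularity is real if one insists on matching a table aligned with the optimal policy alone.

The results concern data and storage. The algorithms enumerate their function classes and are not computationally efficient.

## 2 Terminology

We consider episodic Markov decision processes (MDPs) with horizon $T$, state layers $S_1,\dots,S_T$, action set $A$, and a known initial distribution $\mathcal I$. Write $X_t=S_t\times A$ and $X=\bigcup_tX_t$. A model $M$ gives the law $P^M(y\mid x)$ of the outcome $y=(r,s')$ of each pair $x=(s,a)$. All sets are finite, but our upper bounds have no explicit dependence on their sizes. Rewards are nonnegative and sum to at most 1 in each episode.

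Let $J_M(\pi)$ be the expected return of policy $\pi$, and let $d^{M,\pi}(x)$ be its probability of visiting $x$. We drop $M$ when it is the true model $M^*$. For a measure $m$ and a function $g$, write $m(g)=\sum_xm(x)g(x)$. A table $D$ is a list of transitions, and $D(g)=\sum_{(x,y)\in D}g(x)$.

A **stream** supplies transitions $(x_i,y_i)$ one at a time. Given the past, $x_i$ has an unknown law $\mu_i$, and then $y_i\sim P(\cdot\mid x_i)$. The learner cannot control the stream, and a transition that it does not store is lost. For example, taking one uniformly random step from each episode of a changing behavior policy produces a stream. A policy $\pi$ is **$C$-covered** if $d^\pi\le C\mu_i$ almost surely for every $i$.

Fix a finite policy class $\Pi$, such as all deterministic Markov policies. Define
$$u_M(x)=\max_{\pi\in\Pi}d^{M,\pi}(x),\qquad W(M)=\sum_xu_M(x),\qquad W=W(M^*).$$
This is the *coverability* of Xie et al. (2023), summed over layers. It satisfies
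$$W=\min_{\nu}\ \max_{\pi\in\Pi,\;x}\ \frac{d^\pi(x)}{\nu(x)},$$
where $\nu$ ranges over distributions on $X$. Indeed, $u_{M^*}\le c\nu$ implies $W\le c$, and $\nu=u_{M^*}/W$ attains equality. Every choice of events, history lengths and table weights induces some replay distribution $\nu$, so no such design covers $\Pi$ with a coefficient below $W$.

In a block MDP with $B$ latent states per layer, $W\le B|A|T$, whatever the number of observations. In a combination lock under uniformly random behavior, $W=O(|A|T)$, while $C$ is exponential in $T$.

**Memory** means the information carried from one transition to the next. As is usual in memory–sample tradeoffs, computation between transitions is not charged.

## 3 Related Work

Prioritized replay weights transitions by temporal-difference error (Schaul et al., 2016), and Zha et al. (2019) learn a replay policy. Panahi et al. (2026) compress a recency buffer into a coreset of multi-step transitions. Selection that depends on outcomes can distort the replayed dynamics (Schramm et al., 2022; Miró López-Feliu and van Hoof, 2026), and the histories of Kompella et al. have this effect too. By contrast, our events test only the current state and action before its outcome is used, so they need no bias correction.

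The closest storage guarantees come from sensitivity sub-sampling (Wang et al., 2020; Kong et al., 2021). These methods keep a subsample whose size is controlled by the eluder dimension. That dimension can be linear in the size of the class even when $W=2$, as in a two-action contextual bandit whose models each alter one context. Our bounds have no eluder dimension.

Xie et al. (2023) show that small coverability makes online exploration tractable. Their learner chooses which policies to run, whereas ours can only keep or discard what arrives. Pessimistic maximum likelihood handles a single covered policy (Uehara and Sun, 2022; Wang et al., 2025), but uses the entire data set. Theorem 1 retains its sample bound and replaces $C$ by $W$ in the storage.

Our selection rule combines query by committee (Seung et al., 1992) with multiplicative weights for covering problems (Arora et al., 2012; Gupta et al., 2021). Related selective-sampling guarantees use a disagreement coefficient (Beygelzimer et al., 2009) or linear structure (Camilleri et al., 2021). Tracking the covered part of an occupancy measure also appears in Huang et al. (2023). Lemma 2 is a standard likelihood argument (Zhang, 2006), and Lemma 3 is a stopped, one-sided form of Hellinger subadditivity (Jayram, 2009).

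Theorem 2 combines optimistic elimination (Jin et al., 2021) with moment matching in the style of herding (Welling, 2009). Its pushforward conditions follow Xie and Jiang (2021) and Amortila et al. (2024). Theorem 3 adapts the hide-and-seek method of Shamir (2014), and its second part uses a hidden partition in the style of Foster et al. (2022).

## 4 Learned Event Tables

A *test* is a function $g:X\to[0,1]$ that describes where a possible error would be visible. Algorithm 1 receives a class of tests and a reference measure $m$, which describes the table we would like to have. A test loses weight when a stored transition checks it. It gains weight when the current event ignores reference mass on which the test is large.

Reference mass *inside* the event adds no weight, even if the stream never visits it. This stops unreachable regions from taking over the weights, and it is why one covered policy will be enough.

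> **Algorithm 1: Fill$(\mathcal G,m,N)$**
>
> *Input:* a finite test class $\mathcal G$ containing the zero function, a measure $m$ of total mass $n>0$, a number of steps $N$, and a positive parameter $L\ge\ln|\mathcal G|$.
>
> 1. If $N\le n$, store the next $N$ transitions and return them.
> 2. Set $w_1(g)=1$ for all $g\in\mathcal G$. For $i=1,\dots,N$:
>    - Let $\bar g_i=\sum_gw_i(g)g\big/\sum_gw_i(g)$.
>    - Define the event condition $\omega_i(x)=\mathbf 1\{\bar g_i(x)\ge L/n\}$.
>    - Read $(x_i,y_i)$, and store it if $\omega_i(x_i)=1$.
>    - Set $w_{i+1}(g)=w_i(g)\exp\big(m(g(1-\omega_i))/N-g(x_i)\omega_i(x_i)\big)$.
> 3. Return the stored transitions.

For a finite model class $\mathcal M$, LET uses the squared Hellinger distances as tests:
$$g_{M,M'}(x)=1-\sum_y\sqrt{P^M(y\mid x)P^{M'}(y\mid x)},\qquad \mathcal G=\{g_{M,M'}:M,M'\in\mathcal M\}.$$
Given a table $D$, define the log-likelihood and the set of plausible models by
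$$\ell_D(M)=\sum_{(x,y)\in D}\ln P^M(y\mid x),\qquad \mathcal V(D)=\Big\{M\in\mathcal M:\ell_D(M)\ge\max_{M'\in\mathcal M}\ell_D(M')-2L\Big\}.$$

> **Algorithm 2: LET**
>
> *Input:* $\mathcal M$, $\Pi$, $C\ge1$, and $\varepsilon,\delta\in(0,1)$.
>
> 1. Set $L=\ln(2T|\mathcal M|^2/\delta)$. Set $k_j=176\,TL/\varepsilon$ for $j<T$, and $k_T=352\,L/\varepsilon^2$.
> 2. Let $M_0$ minimize $W(M)$ over $\mathcal M$.
> 3. For $j=1,\dots,T$:
>    - Discard the previous table, and set $D_j=\text{Fill}(\mathcal G,\ 4k_ju_{M_{j-1}},\ \lceil Ck_j\rceil)$.
>    - Let $M_j$ minimize $W(M)$ over $\mathcal V(D_j)$.
> 4. Return a policy $\hat\pi\in\Pi$ that maximizes $\min_{M\in\mathcal V(D_T)}J_M(\pi)$.

The weights can be recomputed from the current table, its arrival times, the index of $M_{j-1}$ and a step counter. Nothing else needs to be carried between transitions. The algorithm is not told $W$, and it uses $C$ only to decide how long each stage lasts.

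**Theorem 1.** *Assume $M^*\in\mathcal M$. LET reads*
$$O\Big(CL\Big(\frac1{\varepsilon^2}+\frac{T^2}{\varepsilon}\Big)\Big)$$
*transitions. With probability at least $1-\delta$, both of the following hold.*

1. *The number of transitions stored at any time is*
$$O\Big(WL\Big(\frac1{\varepsilon^2}+\frac T\varepsilon\Big)\Big).$$
2. *For every $C$-covered $\pi\in\Pi$ and every $M\in\mathcal V(D_T)$, the trajectory laws of $\pi$ in $M$ and $M^*$ are within $\varepsilon$ in total variation. Moreover, $J(\hat\pi)\ge J(\pi)-\varepsilon$.*

*Proof sketch.* Fill checks every test on the part of the reference that the stream covers. Follow a covered policy until its trajectory becomes four times less likely under $M_{j-1}$ than under $M^*$. Up to that time, its occupancy lies below both the reference and the stream, after scaling. Hence $M_j$ is accurate on all transitions out of that part of the trajectory, and with high probability it stays reliable for at least one more step. The errors of successive stages add instead of multiplying. After $T-1$ stages the reference covers whole trajectories, and the last stage reaches the final accuracy. The full proof is in Section A.1. ∎

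For $\varepsilon\le1/T^2$, the bounds compare as follows. The first two rows are the standard likelihood guarantees, which also follow from Lemmas 1–3 when every transition is kept.

| Method | Transitions read | Transitions stored |
|---|---|---|
| Store the whole stream | $O(CL/\varepsilon^2)$ | $O(CL/\varepsilon^2)$ |
| Best table, supplied by an oracle | not applicable | $O(WL/\varepsilon^2)$ |
| LET | $O(CL/\varepsilon^2)$ | $O(WL/\varepsilon^2)$ |

## 5 Learning Events without a Model

Let $\mathcal F$ be a finite class of functions $X\to[0,1]$. For $f\in\mathcal F$, let $V_f(s)=\max_af(s,a)$, with value zero after termination. Let $\pi_f$ be the greedy policy under a fixed tie-breaking rule, and let $(\mathcal Tf)(x)=\mathbb E[r+V_f(s')\mid x]$.

Without a model, the successor states of one table serve as the target for the next table. This calls for the pushforward versions of our coefficients. Define $v(s,a)=\mathcal I(s)$ on $X_1$ and $v(s,a)=\max_xP(s\mid x)$ on later layers, and let $W'=\sum_xv(x)$. Then $W\le W'$.

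If the transition matrix of each layer has rank at most $d$, then $W'\le d|A|T$. This is because every row is a combination, with coefficients in $[-1,1]$, of the rows in a maximum-volume basis.

**Theorem 2.** *Suppose that $\mathcal Tf\in\mathcal F$ and $Q^{\pi_f}\in\mathcal F$ for all $f\in\mathcal F$, and that $v\le C\mu_i$ for all $i$. There is a one-pass algorithm, given $\mathcal F$, $W'$ and $\varepsilon,\delta\in(0,1)$ but not $C$, with the following guarantee. With probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy after storing*
$$O\big(T^3W'^3L/\varepsilon^5\big)$$
*transitions and reading $O(CT^4W'^4L/\varepsilon^7)$, where $L=O\big(\ln(2TW'|\mathcal F|/(\varepsilon\delta))\big)$.*

The algorithm and proof are in Section A.2. We have not optimized the exponents.

## 6 Limits on Learning Events

A *$(b,N)$-algorithm* carries $b\ge1$ bits between transitions, including any counters, and halts after at most $N$ transitions. Its output is a randomized function of its final state. It may use rewards, next states, priorities or any other information in deciding what to remember. It *solves* a family of instances if its expected suboptimality is at most $1/16$ on each of them.

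**Theorem 3.** *There is an absolute constant $c>0$ for which the following statements hold. In both families the streams are i.i.d. and every policy is $C$-covered.*

*(a) For all integers $W\ge9$ and $K\ge1$ and every $C\ge2W$, there is a family of $W^K$ one-step MDPs with coverability $W$, with associated streams, such that every $(b,N)$-algorithm solving it satisfies*
$$b\,(N+CK)\ge c\,CWK^2.$$

*(b) For every integer $B\ge2$, there is a family of three-step MDPs and streams with $W=6$ and $C=9B$, together with a class $\mathcal F$ of $2B$ functions satisfying $\mathcal T\mathcal F\subseteq\mathcal F$ in every instance, such that every $(b,N)$-algorithm solving it satisfies*
$$b\,(N+C)\ge c\,C^2.$$

In part (a), $\ln|\mathcal M|=K\ln W$. LET with $\varepsilon=\delta=1/32$ solves this family with $N=\tilde O(CK)$ and $b=\tilde O(WK)$, which matches the bound up to logarithms.

In the same family, a table drawn from the optimal policy covers that policy with coefficient 1, so $O(K\ln W)$ transitions from it would suffice. Part (a) shows that no algorithm can match this storage with a stream of length $\tilde O(CK)$ when $W$ is large. In this sense the circularity noted by Kompella et al. is real, and $W$ is the attainable benchmark.

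In part (b), fitted Q-iteration needs $O(C\ln B)$ transitions from the stream, or $O(\ln B)$ from the best table (Chen and Jiang, 2019). Yet any algorithm that reads $O(C\ln B)$ transitions needs $\Omega(C/\ln B)$ bits. So Bellman completeness suffices for using a good table but not for finding one at this stream length. The proof is in Section A.3.

## 7 Recommendations on How to Learn Helpful Events

The analysis suggests three guidelines, which we have not tested empirically.

- **Weight disagreement by reachability.** Raw disagreement can persist on many irrelevant observations. The reference measure is what bounds the size of the table.
- **Decide before looking at the outcome.** The likelihood and regression arguments then apply without a correction.
- **Use domain knowledge to exclude policies.** Coverage of a policy class can be learned. Knowledge that shrinks the class lowers $W$, and Theorem 3(a) shows that this gain cannot in general be recovered from a short stream.

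## 8 Conclusions and Future Work

This paper showed that event conditions can be learned in one pass. With a realizable model class, the storage needed depends on the coverability of the MDP, and the rarity of useful experience affects only how long the learner waits.

Several questions remain. We do not know whether the selection rule can be implemented with a regression oracle, or whether Theorem 2 extends to a single covered policy. The lower bounds treat constant accuracy and horizon. Finally, $W$ is a worst-case benchmark, and on particular sparse-reward tasks outcome-dependent histories may do better.

## A Appendix

### A.1 Theoretical Analysis

We first bound the size and coverage of one table (Lemma 1). We then bound the error of a plausible model on that table (Lemma 2), and convert one-step errors into trajectory errors (Lemma 3). Theorem 1 follows by chaining the stages.

**Lemma 1.** *The table $D$ returned by Fill always satisfies $|D|\le5n$. With probability at least $1-|\mathcal G|e^{-L}$,*
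$$\rho(g)\le3D(g)+5L$$
*holds simultaneously for all $g\in\mathcal G$ and all measures $\rho$ such that $\rho\le m$ and $\rho\le N\mu_i$ for every $i\le N$.*

*Proof.* If $N\le n$, set $\omega_i\equiv1$. In both cases define
$$\mathrm{miss}_i(g)=\frac{m(g(1-\omega_i))}{N},\qquad \mathrm{hit}_i(g)=g(x_i)\omega_i(x_i).$$
These numbers lie in $[0,1]$, and $\sum_i\mathrm{hit}_i(g)=D(g)$. Let $\kappa=1-1/e$. For $p,q\in[0,1]$, convexity gives $e^p\le1+(e-1)p$ and $e^{-q}\le1-\kappa q$, so
$$e^{p-q}\le1+(e-1)p-\kappa q.$$

Suppose $N>n$, and let $\Phi_i=\sum_gw_i(g)$. We have $\bar g_i<L/n$ outside the event and $\bar g_i\ge L/n$ inside it. Therefore
$$\frac{\Phi_{i+1}}{\Phi_i}\le1+(e-1)\frac{m(\bar g_i(1-\omega_i))}{N}-\kappa\bar g_i(x_i)\omega_i(x_i)\le\exp\Big(\frac{(e-1)L}{N}-\frac{\kappa L}{n}\omega_i(x_i)\Big).$$
Since $\ln\Phi_1\le L$, multiplying these bounds gives
$$\ln\Phi_{N+1}\le eL-\kappa L|D|/n.$$
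The zero test always has weight 1, so $\Phi_{N+1}\ge1$ and $|D|\le en/\kappa\le5n$. Also $w_{N+1}(g)\le\Phi_{N+1}$, which gives
$$\sum_i\mathrm{miss}_i(g)\le D(g)+eL.\tag{1}$$
If $N\le n$, the size bound and (1) are immediate.

The event $\omega_i$ is determined before $x_i$ arrives. Hence the conditional mean of $e^{-\mathrm{hit}_i(g)}$ is at most $e^{-\kappa\mu_i(g\omega_i)}$, and the process $\exp\sum_{i\le j}\big(\kappa\mu_i(g\omega_i)-\mathrm{hit}_i(g)\big)$ is a supermartingale. By Markov's inequality and a union bound, with probability at least $1-|\mathcal G|e^{-L}$,
$$\kappa\sum_i\mu_i(g\omega_i)\le D(g)+L\quad\text{for all }g\in\mathcal G.\tag{2}$$

Finally, use $\rho\le N\mu_i$ inside each event and $\rho\le m$ outside it:
$$\rho(g)=\frac1N\sum_i\big[\rho(g\omega_i)+\rho(g(1-\omega_i))\big]\le\sum_i\big[\mu_i(g\omega_i)+\mathrm{miss}_i(g)\big].$$
By (1) and (2), this is at most $(1+1/\kappa)D(g)+(e+1/\kappa)L\le3D(g)+5L$. ∎

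Selection does not look at the current outcome, so the usual likelihood argument applies to the stored data.

**Lemma 2.** *Let $D$ be returned by Fill. With probability at least $1-|\mathcal M|e^{-L}$, we have $M^*\in\mathcal V(D)$, and $D(g_{M,M^*})\le2L$ for every $M\in\mathcal V(D)$.*

*Proof.* Fix $M$ and write $g=g_{M,M^*}$. Give step $i$ the factor $e^{g(x_i)}\sqrt{P^M(y_i\mid x_i)/P(y_i\mid x_i)}$ if it is stored, and the factor 1 otherwise. Given the past and $x_i$, this factor has mean at most 1, because $e^g(1-g)\le1$. Markov's inequality for the product and a union bound show that, with the stated probability,
$$\tfrac12\big(\ell_D(M)-\ell_D(M^*)\big)+D(g_{M,M^*})\le L\quad\text{for all }M.$$
Since $D(g_{M,M^*})\ge0$, it follows that $M^*\in\mathcal V(D)$. If $M\in\mathcal V(D)$, the first term is at least $-L$, so $D(g_{M,M^*})\le2L$. ∎

**Lemma 3.** *Let $Z_1=1$ and $Z_{t+1}=Z_tU_t$, where $U_t\ge0$ is $\mathscr F_{t+1}$-measurable for a filtration $(\mathscr F_t)$. Suppose that $\mathbb E[U_t\mid\mathscr F_t]=1-h_t$ and $\mathbb E[U_t^2\mid\mathscr F_t]\le1$. Then every bounded stopping time $\sigma$ satisfies*
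$$\mathbb E\,(1-Z_\sigma)_+^2\le2\,\mathbb E\sum_{t<\sigma}h_t.$$

*Proof.* Condition on $\mathscr F_t$ and write $z=Z_t$. The assumptions give $\mathbb E(1-U_t)^2\le2h_t$. If $z\ge1$, then $(1-zU_t)_+^2\le(1-U_t)^2$. If $z<1$, write $1-zU_t=(1-z)+z(1-U_t)$ to obtain
$$\mathbb E(1-zU_t)^2\le(1-z)^2+2z(1-z)h_t+2z^2h_t\le(1-z)^2+2h_t.$$
In either case, $(1-Z_t)_+^2$ increases by at most $2h_t$ in conditional mean. Sum over $t<\sigma$. ∎

We now restate the main result with explicit constants.

**Theorem 1 (explicit form).** *LET reads $\sum_j\lceil Ck_j\rceil$ transitions. With probability at least $1-\delta$, every table satisfies $|D_j|\le20k_jW$, and conclusion 2 of Theorem 1 holds.*

*Proof.* Apply Lemmas 1 and 2 to each stage, conditionally on the earlier stages. The total failure probability is at most $T(|\mathcal M|^2+|\mathcal M|)e^{-L}\le\delta$. Fix data for which all their conclusions hold.

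*Table sizes.* The true model is a candidate whenever $M_j$ is chosen, so $W(M_j)\le W$. The reference in stage $j$ therefore has mass at most $4k_jW$, and Lemma 1 gives $|D_j|\le20k_jW$.

*Accuracy up to a stopping time.* Fix a $C$-covered $\pi\in\Pi$. From now on, probabilities refer to a fresh trajectory $(x_1,y_1,\dots,x_T,y_T)$ of $\pi$ in $M^*$. Let $\mathscr F_t$ contain the trajectory through $x_t$, and let $\mathscr F_{T+1}$ contain all of it. Define
$$Z_t^M=\prod_{l<t}\sqrt{\frac{P^M(y_l\mid x_l)}{P(y_l\mid x_l)}}.$$
Lemma 3 applies to this process with $h_t=g_{M,M^*}(x_t)$.

Let $\sigma_j$ be the first $t\le T$ with $Z_t^{M_j}<1/2$, or $T+1$ if there is none. For $x\in X_t$, put
$$\rho_j(x)=k_j\Pr(x_t=x,\ t<\sigma_{j-1}).$$
If $t<\sigma_{j-1}$, the prefix through $x_t$ is at most four times as likely in $M^*$ as in $M_{j-1}$. Hence $\rho_j\le4k_jd^{M_{j-1},\pi}\le4k_ju_{M_{j-1}}$. We also have $\rho_j\le k_jd^\pi\le\lceil Ck_j\rceil\mu_i$. Lemmas 1 and 2 now give
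$$\mathbb E\sum_{t<\sigma_{j-1}}g_{M,M^*}(x_t)=\frac{\rho_j(g_{M,M^*})}{k_j}\le\frac{11L}{k_j}\quad\text{for all }M\in\mathcal V(D_j).\tag{3}$$

*Each stage gains a step.* For $1\le j<T$, let $E_j=\{\sigma_j\le\min(\sigma_{j-1},T)\}$. On $E_j$, the process $Z^{M_j}$ is below $1/2$ at the stopping time $\min(\sigma_j,\sigma_{j-1})$. Lemma 3 and (3) imply
$$\Pr(E_j)\le4\cdot2\cdot\frac{11L}{k_j}=\frac{\varepsilon}{2T}.$$
Outside $E_j$, we have $\sigma_j\ge\min(\sigma_{j-1}+1,T+1)$. Since $\sigma_0\ge2$,
$$\Pr(\sigma_{T-1}\le T)\le\varepsilon/2.\tag{4}$$

*The last stage.* Let $M\in\mathcal V(D_T)$. The total variation distance between the two trajectory laws equals $\mathbb E\big(1-(Z_{T+1}^M)^2\big)_+$. Apply (4), the inequality $(1-z^2)_+\le2(1-z)_+$, Cauchy–Schwarz, Lemma 3 and (3). The distance is at most
$$\frac\varepsilon2+2\,\mathbb E\big(1-Z^M_{\sigma_{T-1}}\big)_+\le\frac\varepsilon2+2\sqrt{\frac{22L}{k_T}}=\varepsilon.$$
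Returns lie in $[0,1]$ and $M^*\in\mathcal V(D_T)$, so
$$J(\hat\pi)\ge\min_{M\in\mathcal V(D_T)}J_M(\hat\pi)\ge\min_{M\in\mathcal V(D_T)}J_M(\pi)\ge J(\pi)-\varepsilon.\qquad∎$$

### A.2 Analysis of the Model-Free Algorithm

In this section, set
$$K=\lfloor4W'/\varepsilon\rfloor+1,\qquad\beta=\frac{\varepsilon}{28KT},\qquad L=\ln\frac{10KT|\mathcal F|^2}{\delta},\qquad n=\Big\lceil\frac{8L}{\beta^2}\Big\rceil.$$
We use the signed tests $\mathcal H=\{\pm|f-f'|:f,f'\in\mathcal F\}$. For a table of size $n$, write $\bar D(g)=D(g)/n$.

> **Algorithm 3: Match$(\hat p)$, for a distribution $\hat p$ on $X_t$**
>
> Set $w_1(g)=1$ for $g\in\mathcal H$. For $j=1,\dots,n$:
> 1. Let $\bar g_j$ be the $w_j$-weighted average of the tests.
> 2. Wait for a transition with $x\in X_t$ and $\bar g_j(x)\ge\hat p(\bar g_j)-2\beta$. Store it as $(x_j,y_j)$.
> 3. Set $w_{j+1}(g)=w_j(g)\exp\big(\beta(\hat p(g)-g(x_j))\big)$.

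**Lemma 4.** *If Match finishes, then $|\bar D(g)-\hat p(g)|\le4\beta$ for all $g\in\mathcal H$. Suppose also that some distribution $p\le v$ on $X_t$ satisfies $|p(g)-\hat p(g)|\le\beta$ for all $g\in\mathcal H$. Then, while Match runs, each arriving transition is stored with conditional probability at least $\beta/(3C)$.*

*Proof.* Each increment $\hat p(g)-g(x_j)$ lies in $[-1,1]$, and their weighted average is at most $2\beta$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the total weight grows by a factor of at most $1+3\beta^2$ per stored transition. Thus
$$n\beta\big(\hat p(g)-\bar D(g)\big)\le\ln|\mathcal H|+3n\beta^2\le4n\beta^2.$$
The class $\mathcal H$ is closed under negation, which proves the first claim.

For the second, put $\theta=p(\bar g_j)-\beta$. Then $\theta\ge-2$, and $\theta$ is at least the acceptance threshold. Since $\bar g_j\le1$,
$$\beta=p(\bar g_j-\theta)\le3\,p\{\bar g_j\ge\theta\}.$$
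The claim follows from $p\le v\le C\mu_i$. ∎

> **Algorithm 4: Model-free LET**
>
> For $k=1,\dots,K$:
> 1. Choose $f_k$ to maximize $\mathcal I(V_f)$ among $f\in\mathcal F$ with $e_j(f)\le T\beta$ for all $j<k$. Put $\pi=\pi_{f_k}$.
> 2. Let $\hat p_1$ be the law of $(s,\pi(s))$ for $s\sim\mathcal I$.
> 3. For $t=1,\dots,T$, set $D_{k,t}=\text{Match}(\hat p_t)$. If $t<T$, let $\hat p_{t+1}$ be the empirical law of $(s',\pi(s'))$ in $D_{k,t}$.
> 4. For each $f$, let $\hat f_{k,t}\in\mathcal F$ be a least-squares fit of $r+V_f(s')$ on $D_{k,t}$. Define $e_k(f)=\sum_t\bar D_{k,t}(|f-\hat f_{k,t}|)$.
> 5. If $e_k(f_k)\le\varepsilon/2$, return $\pi$.

With fixed tie-breaking, every quantity here can be recomputed from the stored tables.

*Proof of Theorem 2.* Within round $k$, let $p_1=\hat p_1$. Let $p_{t+1}$ be the law of $(s',\pi(s'))$ when $x$ is uniform in $D_{k,t}$ and $s'$ is drawn afresh from $P(\cdot\mid x)$. Then $p_t\le v$ for every $t$. Put $p_{T+1}=0$.

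*Concentration.* Each transition is selected before its outcome is used. For any one table and any $g\in\mathcal H$, the Azuma–Hoeffding inequality bounds the probability that the table is completed with $|\hat p_{t+1}(g)-p_{t+1}(g)|>\beta$ by $2e^{-2n\beta^2}\le2e^{-L}$.

Next fix $f,f'\in\mathcal F$, and put $\xi_j=r_j+V_f(s_j')-\mathcal Tf(x_j)$ and $z_j=(f'-\mathcal Tf)(x_j)$. Given the past and $x_j$, the variable $\xi_j$ is centered and lies in an interval of length 2. Hoeffding's lemma and Markov's inequality give
$$\tfrac12\sum_j\xi_jz_j-\tfrac18\sum_jz_j^2\le L$$
except with probability $e^{-L}$. Since $\mathcal Tf\in\mathcal F$, the least-squares choice $f'=\hat f_{k,t}$ satisfies $\sum_jz_j^2\le2\sum_j\xi_jz_j$. If the display holds for all pairs $f,f'$, this choice therefore has $\sum_jz_j^2\le8L\le n\beta^2$.

There are at most $KT$ tables, so these events fail with total probability at most $5KT|\mathcal F|^2e^{-L}=\delta/2$. Otherwise, Lemma 4 and Cauchy–Schwarz show that every completed table satisfies
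$$|\bar D_{k,t}(g)-p_t(g)|\le5\beta,\qquad\bar D_{k,t}(|\hat f_{k,t}-\mathcal Tf|)\le\beta\qquad(g\in\mathcal H,\ f\in\mathcal F).\tag{5}$$
Write $\Delta_f=|f-\mathcal Tf|\in\mathcal H$, and let $p^k=\sum_tp_t$ be the total measure in round $k$. By (5),
$$|e_k(f)-p^k(\Delta_f)|\le6T\beta.\tag{6}$$

*Correctness.* Applying $\mathcal T$ to any function $T$ times gives $Q^*$, so $Q^*\in\mathcal F$. By (5), $e_j(Q^*)\le T\beta$ for every $j$. Hence $Q^*$ is always a candidate, and $\mathcal I(V_{f_k})$ is at least the optimal return.

Suppose round $k$ returns $\pi$, and put $g=|f_k-Q^\pi|\in\mathcal H$. Since $\pi$ is greedy for $f_k$,
$$g(x)\le\Delta_{f_k}(x)+\mathbb E[g(s',\pi(s'))\mid x].$$
Together with (5), this gives $p_t(g)\le\bar D_{k,t}(\Delta_{f_k})+p_{t+1}(g)+5\beta$. Summing over $t$,
$$\mathcal I(V_{f_k})-J(\pi)\le p_1(g)\le e_k(f_k)+6T\beta\le\varepsilon.$$

*Number of rounds.* Let $\Psi_k=\sum_x\max_{j\le k}p^j(x)$, with $\Psi_0=0$. Then $\Psi_k\le W'$. If round $k$ does not return, (6) gives $p^k(\Delta_{f_k})\ge\varepsilon/2-6T\beta$. Since $f_k$ was a candidate, (6) also gives $p^j(\Delta_{f_k})\le7T\beta$ for all $j<k$. As $0\le\Delta_{f_k}\le1$,
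$$\Psi_k-\Psi_{k-1}\ge p^k(\Delta_{f_k})-\sum_{j<k}p^j(\Delta_{f_k})\ge\frac\varepsilon2-7kT\beta\ge\frac\varepsilon4.$$
Because $K\varepsilon/4>W'$, the algorithm cannot complete $K$ rounds without returning.

*Resources.* At most $R=KTn$ transitions are stored. Until the algorithm returns or a concentration event fails, Lemma 4 gives acceptance probability at least $\beta/(3C)$ at each step. By comparison with a binomial variable, the probability that neither has happened after $\lceil6CR/\beta\rceil$ steps is at most $e^{-R/4}\le\delta/2$. Substituting $K$, $\beta$ and $n$ gives the stated bounds. ∎

### A.3 Proofs of the Lower Bounds

Both constructions use the fact that a short message cannot be informative about many independent coordinates.

**Lemma 5.** *An observer reads $R$ independent blocks. After each, it writes a $b$-bit message that is a randomized function of that block and the earlier messages. Under $\mathbb P_0$, a block consists of mutually independent coordinates $(Y_z)_{z\in\mathcal Z}$ and other independent data. Under $\mathbb P_z$, only the law of $Y_z$ changes, and its new law has density at most $\Gamma$ with respect to the old one. Let $\tau_z$ be the total variation distance between the laws of the message sequence under $\mathbb P_0$ and $\mathbb P_z$. Then*
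$$\sum_z\tau_z^2\le4\Gamma bR.$$

*Proof.* Fix the earlier messages. Let $O$ be the next message, with law $Q_0$ under $\mathbb P_0$ and $Q_z$ under $\mathbb P_z$. Its conditional law $Q(\cdot\mid Y_z)$ is the same under both. By convexity and the density bound,
$$\mathrm{KL}(Q_z\|Q_0)\le\mathbb E_z\,\mathrm{KL}\big(Q(\cdot\mid Y_z)\,\|\,Q_0\big)\le\Gamma\,I_0(O;Y_z),$$
where $I_0$ is mutual information under $\mathbb P_0$. The coordinates are independent, so $\sum_zI_0(O;Y_z)$ is at most the entropy of $O$, which is at most $b$.

Put $h_z=1-\sum_o\sqrt{Q_z(o)Q_0(o)}$. Since $h_z\le\frac12\mathrm{KL}(Q_z\|Q_0)$, we have $\sum_zh_z\le\Gamma b/2$ after every history. Apply Lemma 3 under $\mathbb P_0$ to the square root $Z$ of the likelihood ratio of the messages. This gives
$$\tau_z^2\le4\,\mathbb E_0(1-Z_{R+1})_+^2\le8\,\mathbb E_0\sum_{\text{blocks}}h_z.$$
Summing over $z$ proves the lemma. ∎

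We generate each stream by independent Poisson processes, one for each possible transition, with total rate $\Lambda$. In order of arrival, the transitions are i.i.d. A block is one unit of time, and its message is the algorithm's state at the end of that unit. By Markov's inequality, the $N$th transition arrives after time $R$ with probability at most $N/(\Lambda R)$. If the algorithm has not halted by time $R$, we replace its output by the policy that always takes action 0. The resulting *truncated output* is a randomized function of the messages.

*Proof of Theorem 3(a).* Put $B=W-1$. There are $K$ equally likely initial states and actions $0,1,\dots,B$. An instance is a vector $\theta\in\{0,\dots,B\}^K$. Action 0 pays zero. In state $s$, an action $a\ge1$ pays 1 if $a=\theta_s$, and pays a Bernoulli$(1/2)$ reward otherwise. The coverability is $B+1=W$.

For $a\ge1$ and $r\in\{0,1\}$, the transition $(s,a,r)$ arrives at rate 1, except that $(s,a,0)$ has rate 0 when $a=\theta_s$. The transition $(s,0,0)$ has rate $C-2B\ge1$. These rates produce the correct reward laws, and $CK/2\le\Lambda\le CK$. Each state–action pair has stream probability at least $1/(CK)$, so every policy is $C$-covered. Take $R=\lceil16N/(CK)\rceil$, so that truncation has probability at most $1/8$.

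Draw the entries $\theta_s$ independently. Each equals 0 with probability $1/2$, and is otherwise uniform on $\{1,\dots,B\}$. Let $\hat a(s)$ be an action drawn from the truncated output at $s$. Let $q$ be the expected fraction of states with $\hat a(s)=\theta_s\ne0$. Missing a nonzero $\theta_s$ costs at least $1/2$ in that state. An algorithm that solves the family therefore has
$$q\ge\tfrac12-\tfrac18-\tfrac18=\tfrac14.$$

Now fix $\theta$. For $\theta_s=0$ and $a\ge1$, let $\theta^{s,a}$ be $\theta$ with entry $s$ changed to $a$. This change removes the rate-one process of $(s,a,0)$ and leaves all other processes unchanged. In one block, the new law of that process has density at most $e$. Lemma 5 and Cauchy–Schwarz give
$$\sum_{s:\theta_s=0}\ \sum_{a=1}^B\mathbb P_{\theta^{s,a}}\big(\hat a(s)=a\big)\le K+\sqrt{KB\cdot4ebR}.$$
The prior probability of $\theta^{s,a}$ is $1/B$ times that of $\theta$. Averaging the left side over $\theta$ therefore gives $KBq$, and so
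$$\frac14\le q\le\frac1B+\sqrt{\frac{4ebR}{KB}}.$$
Since $B\ge8$, we obtain $bR\ge KB/(256e)$. The claim follows from $R\le16(N+CK)/(CK)$. ∎

*Proof of Theorem 3(b).* We may assume $N\le B^2$, since otherwise the bound is immediate.

There are two actions. The first layer has one state. The second has $Bn$ states, where $n=16B^4$, partitioned into $B$ cells of size $n$. The third has states $s^1,\dots,s^B$. An instance consists of the partition and a pair $z=(j,a)\in\{1,\dots,B\}\times\{0,1\}$. Its dynamics are as follows.

- Both actions at the initial state lead to a uniform state in cell $j$.
- Both actions at a state in cell $i$ lead to $s^i$.
- Only the last step pays a reward. It is Bernoulli$(2/3)$, except at $(s^j,a)$, where it is Bernoulli$(1/3)$.

Each layer contributes 2 to the coverability, so $W=6$. Let $f_z$ equal $1/3$ at $(s^j,a)$ and $2/3$ everywhere else, and let $\mathcal F$ consist of these $2B$ functions. Every $V_f$ equals $2/3$ at all nonterminal states. Hence in instance $z$ we have $\mathcal Tf=f_z$ for every $f\in\mathcal F$.

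Each first-layer pair arrives at rate 1, and each second-layer pair at rate $1/n$. Each third-layer pair arrives with reward 1 at rate 2 and with reward 0 at rate 1, except that reward 1 at $(s^j,a)$ has rate $1/2$. This stream includes states that no policy reaches, which the definition allows. We have $8B\le\Lambda\le9B$, and every policy is $9B$-covered. Take $R=\lceil N/B\rceil$, so that truncation has probability at most $1/8$.

Draw $z$ and the partition uniformly and independently. Equivalently, generate each second-layer state as a cell and an index within that cell, and assign labels by a random bijection. Among the first $N$ transitions, a second-layer state repeats with probability at most $N^2/(2n)$. If none repeats, the observed labels are uniformly random distinct labels, independent of the cells. Replacing all these labels by independent uniform ones therefore changes the law of the first $N$ transitions by at most $N^2/n\le1/16$ in total variation.

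In the modified stream, the processes of the first two layers do not depend on $z$. Let $\mathbb P_z$ be its law, and let $\mathbb P_0$ be the same law with no rate lowered. Lowering one Poisson rate from 2 to $1/2$ has density at most $\Gamma=e^{3/2}$ per block.

Let $q$ be the average over $z=(j,a)$ of the $\mathbb P_z$-probability that the truncated output takes action $a$ at $s^j$. That action costs $1/3$. Accounting for the relabeling and the truncation, an algorithm that solves the family has
$$q\le\tfrac3{16}+\tfrac1{16}+\tfrac18=\tfrac38.$$
Under $\mathbb P_0$, the same average is exactly $1/2$. Lemma 5 and Cauchy–Schwarz give
$$\frac18\le\sqrt{\frac{4\Gamma bR}{2B}}.$$
Hence $bR\ge B/(128\Gamma)$. The claim follows from $R\le(N+B)/B$ and $C=9B$. ∎
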